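\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Leader-Following Consensus of Strongly Coupled Linear Systems
Under Fast Switching Topologies:\\ A Common Norm Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leader-following consensus is studied for identical stabilizable linear agents
whose directed graph is jointly connected over short time intervals, each graph
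being active for at least a fixed fraction of its interval. Ni, Wang and Xiong
asserted that the gain $B^TP$ achieves consensus whenever $P>0$ solves a certain
Riccati inequality. We show that this is false as printed, and give a short
elementary proof of a corrected theorem for the same agents and graphs. The only
change is that $P$ is replaced by another solution, $\kappa P$: consensus is
exponential if $\kappa$ is large and the intervals are short enough for that
$\kappa$. If the follower graphs are undirected, or the averaged graph is the
same on all intervals, then $\kappa=1$ is allowed. The proof exhibits one norm
that all the averaged systems contract. An observer-based version follows for
agents that are also detectable.
\end{abstract}

\section{Introduction}

In the leader-following consensus problem, a group of agents must track a leader
by comparing their states with those of their neighbors. For integrator agents,
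it is enough that the changing network be connected in a uniform, integrated
sense \cite{moreau}. Results for neutrally stable linear time invariant (LTI)
agents under switching were obtained in \cite{scardovi,nicheng}.

Unstable agents are harder, because they drift apart while the network is
disconnected. Ni, Wang and Xiong \cite{nwx} approached this case by averaging,
following \cite{aeyels,kosut,stilwell}. Their main result
\cite[Theorem 3.5]{nwx} states that stabilizable agents follow the leader under
the gain $B^TP$, where $P$ solves a Riccati inequality, provided that the
directed graph is jointly connected over sufficiently short intervals. Later
work treats related settings. Kim et al.\ \cite{kim} assume that the network has
a well-defined connected average. Qin et al.\ \cite{qin} allow jointly connected
directed graphs under an additional algebraic condition. Ong and Canyakmaz
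\cite{ong} use a dynamic compensator with a large gain, on graphs that are
connected at all times. Chen, Liu and Huang \cite{chen}, building on \cite{wzf},
use a Gramian gain and obtain an explicit bound on the admissible instability;
their follower graphs are undirected.

The argument in \cite{nwx} shows that the averaged system on each interval is
stable, and infers that the switched system is stable. However, the averages may
change from one interval to the next, and switching among stable systems can be
unstable. In fact the theorem is false as printed, so no proof of its literal
form is possible. We keep its class of agents, its class of graphs and its
protocol, and prove its conclusion for all sufficiently large multiples of $P$.
These multiples solve the same Riccati inequality.

Our proof constructs a single norm in which every averaged system is a
contraction. Averaging then reduces to a first-order Taylor expansion. The tools
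used in \cite{nwx}, namely an external averaging theorem, a change of time scale,
Schur triangularization, Ger\v{s}gorin's theorem, the rank theorem for Laplacians
and a compactness argument, are all dispensed with. No convergence theorem for
consensus is invoked either.

Several ingredients are borrowed. The Taylor estimate is the usual first step of
linear averaging \cite{kosut,stilwell}, here written for logarithmic norms.
Separating the directly actuated coordinates from stable zero dynamics is a
standard high-gain device, and so is adding the two Lyapunov functions with a
suitable weight \cite{khalil}. The quadratic argument for $\kappa=1$ is of the
kind used in \cite{nicheng}. For directed graphs, common quadratic Lyapunov
functions can fail to exist already for discrete-time agreement
\cite{olshevsky}. We use instead a polyhedral norm of the classical Marcinkiewicz
type. Its weights were suggested by the geometrically weighted sums of sorted
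states that Hendrickx and Tsitsiklis \cite{hendrickx} used for cut-balanced
networks; no balance is needed here.

The paper makes three contributions:
\begin{itemize}
\item An explicit norm is shown to be contracted by every directed graph with
weights in $[0,1]$ whose cuts are bounded below by a given positive number.
\item With this norm, the theorem of \cite{nwx} is proved for strong coupling and
sufficiently short intervals. For undirected follower graphs, and for constant
averages, it is proved with the original gain.
\item Two examples show that the original gain can fail, and that decreasing the
parameter of the Riccati inequality does not repair the statement.
\end{itemize}

Section 2 sets up the problem and proves the averaging lemma. The main theorem is
in Section 3 and its observer-based version is in Section 4. Section 5 gives the
examples, and Section 6 concludes. The lemma on graphs is proved in the Appendix.

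\section{Problem Formulation and Preliminaries}

The leader and the $N$ followers obey
\begin{equation}\label{agents}
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$ and $u_i\in\R^m$. They communicate over a piecewise constant
directed graph on $\{0,1,\dots,N\}$, with no loops and no edges into node $0$.
Put $a_{ij}(t)=1$ if the edge $j\to i$ is present at time $t$, and $a_{ij}(t)=0$
otherwise. We use the protocol
\begin{equation}\label{protocol}
u_i=Kz_i,\qquad z_i=\sum_{j=0}^N a_{ij}(t)(x_j-x_i).
\end{equation}
The goal is that every error $\varepsilon_i=x_i-x_0$ tend to zero, for all
initial states.

\begin{assumption}\label{stab}
$(A,B)$ is a stabilizable pair.
\end{assumption}

\begin{definition}[Structure matrix]
Given weights $a_{ij}\in[0,1]$, $1\le i\le N$, $0\le j\le N$, with $a_{ii}=0$,
the structure matrix $\cH\in\R^{N\times N}$ is defined by
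\[
(\cH y)_i=\sum_{j=0}^N a_{ij}(y_i-y_j),\qquad y\in\R^N,\quad y_0:=0 .
\]
The structure matrix of the graph at time $t$ is written $\cH(t)$.
\end{definition}

\begin{definition}[Contraction]
For a norm $V$ on a finite-dimensional real space, let
\[
DV(x;v)=\lim_{h\downarrow0}\frac{V(x+hv)-V(x)}{h}.
\]
A linear map $M$ \emph{contracts $V$ at rate $c>0$} if $DV(x;Mx)\le-cV(x)$ for
all $x$.
\end{definition}

The limit exists by convexity, and the triangle inequality gives
\begin{equation}\label{triangle}
DV(x;v+v')\le DV(x;v)+V(v').
\end{equation}
If $M$ contracts $V$ at rate $c$, then $e^{ct}V(e^{tM}x)$ is continuous with
nonpositive right derivative. Hence $V(e^{tM}x)\le e^{-ct}V(x)$ for $t\ge0$.

Throughout, $0=t_0<t_1<\cdots$ is a sequence tending to infinity, with
$t_{k+1}-t_k\le T$. The mean of a function $M(t)$ over $[t_k,t_{k+1})$ is denoted
by $\bar M_k$.

\begin{lemma}\label{averaging}
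Let $M(t)$ be piecewise constant, with $\|M(t)\|\le L$ in the operator norm
induced by $V$. Suppose that every $\bar M_k$ contracts $V$ at rate $c$, and that
$T\le c/(6L^2)$. Then the solutions of $\dot x=M(t)x$ satisfy
$V(x(t))\le2e^{-ct/2}V(x(0))$.
\end{lemma}

\begin{proof}
Let $h=t_{k+1}-t_k$, and let $\Phi_k$ be the transition matrix from $t_k$ to
$t_{k+1}$. Necessarily $c\le L$, so $Lh\le1/6$. Expand $\Phi_k$ in iterated
integrals and $e^{h\bar M_k}$ in its power series. Each differs from
$I+h\bar M_k$ by at most $e^{Lh}-1-Lh\le L^2h^2$. Therefore
\[
\|\Phi_k\|\le e^{-ch}+2L^2h^2\le1-ch+3L^2h^2\le1-ch/2\le e^{-ch/2}.
\]
For $t\in[t_k,t_{k+1}]$ this gives
$V(x(t))\le e^{LT}e^{-c(t-T)/2}V(x(0))$, and $e^{LT+cT/2}\le e^{1/4}<2$.
\end{proof}

\section{Leader-Following Consensus of Stabilizable LTI Systems}

By \eqref{agents} and \eqref{protocol}, the stacked error satisfies
\begin{equation}\label{error}
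\dot\varepsilon=[I_N\otimes A-\cH(t)\otimes BK]\,\varepsilon .
\end{equation}
Each average $\bH_k$ is a structure matrix, whose weights are the averages of the
$a_{ij}(t)$. The only property of the network that we need is the following.

\begin{assumption}\label{conn}
There is a number $\bar\delta>0$ such that every eigenvalue of every $\bH_k$ has
real part at least $\bar\delta$.
\end{assumption}

The constant $\bar\delta$ of \cite{nwx} is such a lower bound. It is derived there
from joint connectivity, and Remark \ref{joint} recovers this implication.

\begin{definition}[Minimum cut]
For a structure matrix $\cH$, let
\[
\cut(\cH)=\min_U\sum_{i\in U}\sum_{j\notin U}a_{ij},
\]
where $U$ runs over the nonempty subsets of $\{1,\dots,N\}$, and $j$ runs over
$\{0,\dots,N\}\setminus U$.
\end{definition}

The next lemma contains all the graph theory in the paper. Its short proof is
given in the Appendix.

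\begin{lemma}\label{graph}
{\rm(1)} Every structure matrix $\cH$ has an eigenvalue with real part at most
$\cut(\cH)$.

{\rm(2)} For each $\theta>0$ there is a norm $\nu$ on $\R^N$, depending only on
$N$ and $\theta$, such that $-\cH$ contracts $\nu$ at rate $(1+N^2/\theta)^{-N}$
for every structure matrix with $\cut(\cH)\ge\theta$.
\end{lemma}

\begin{remark}\label{joint}
In \cite{nwx}, each $[t_k,t_{k+1})$ consists of subintervals of length at least
$\tau$ on which the graph is constant. These graphs are jointly connected: their
union has a directed path from the leader to every follower. So every nonempty
set of followers is entered by an edge that lasts at least $\tau$, and
$\cut(\bH_k)\ge\tau/T$. By Lemma \ref{graph}(2), Assumption \ref{conn} holds with
$\bar\delta=(1+N^2T/\tau)^{-N}$. This number is unchanged when the switching is
sped up.
\end{remark}

Under Assumption \ref{stab}, the linear-quadratic regulator equation
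$PA+A^TP-2\bar\delta PBB^TP+2I_n=0$ has a solution $P>0$. Thus a matrix $P$ as in
the main theorem always exists.

\begin{theorem}\label{main}
Let $\bar\delta>0$, let $P>0$ satisfy
\begin{equation}\label{riccati}
PA+A^TP-2\bar\delta PBB^TP<0,
\end{equation}
and use the protocol \eqref{protocol} with $K=\kappa B^TP$.
\begin{enumerate}
\item[\rm(1)] There is $\kappa_0\ge1$, depending only on $A,B,P,N,\bar\delta$,
with the following property. For each $\kappa\ge\kappa_0$ there is $T^*>0$ such
that all errors $x_i-x_0$ tend to zero exponentially, for all initial states and
all switching graphs that satisfy Assumption \ref{conn} with this $\bar\delta$
and with $T\le T^*$.
\item[\rm(2)] If all $\bH_k$ are symmetric, or if they all equal one matrix
$\bH$, the same holds with $\kappa_0=1$. In the second case $T^*$ may also depend
on $\bH$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $B=0$, then $A$ is Hurwitz and there is nothing to prove. Otherwise,
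multiplying $P^{1/2}$ on the left by an orthogonal matrix, choose $R$ with
\[
R^TR=P,\qquad S:=RBB^TR^T=\diag(s_1,\dots,s_r,0,\dots,0),\qquad
s_1\ge\dots\ge s_r>0 .
\]
Put $G=RAR^{-1}$. Since \eqref{riccati} is strict, there are $\gamma>0$ and
$\delta\in(0,\bar\delta)$ such that
\begin{equation}\label{normal}
G+G^T-2\delta S\le-2\gamma I_n .
\end{equation}
Let $X$ be the $N\times n$ matrix with rows $(R\varepsilon_i)^T$. Then
\eqref{error} reads $\dot X=XG^T-\kappa\cH(t)XS$, and the averaged systems are
\begin{equation}\label{avg}
\dot X=XG^T-\kappa\bH_kXS .
\end{equation}
It suffices to find one norm that all the systems \eqref{avg} contract at a
common rate. Indeed, there are finitely many graphs, so for fixed $\kappa$ the
bound $L$ in Lemma \ref{averaging} can be chosen independently of the switching,
and that lemma supplies $T^*$. Below, dots denote right derivatives along
\eqref{avg}.

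(1) By Lemma \ref{graph}(1), $\cut(\bH_k)\ge\bar\delta$. By Lemma \ref{graph}(2),
all the $-\bH_k$ contract one norm $\nu$ at rate $c=(1+N^2/\bar\delta)^{-N}$.
Write $X=[Y\ Z]$, where $Y$ has columns $y_1,\dots,y_r$, and partition $G$
accordingly ($Z$ is absent if $r=n$). With $f_l$ denoting column $l$ of $XG^T$,
equation \eqref{avg} becomes
\[
\dot y_l=-\kappa s_l\bH_ky_l+f_l,\qquad \dot Z=ZG_{22}^T+YG_{21}^T .
\]
Set $p=\sum_{l=1}^r\nu(y_l)$, and let $\zeta=\|Z\|_F$ be the Frobenius norm of
$Z$. By equivalence of norms there is $\mu>0$, independent of $k$ and $\kappa$,
with $\sum_{l=1}^r\nu(f_l)\le\mu(p+\zeta)$ and $\|YG_{21}^T\|_F\le\mu p$. Also
$G_{22}+G_{22}^T\le-2\gamma I$ by \eqref{normal}. So \eqref{triangle} gives
\[
\dot p\le-\kappa s_rc\,p+\mu(p+\zeta),\qquad \dot\zeta\le-\gamma\zeta+\mu p .
\]
Let $\beta=\gamma/(2\mu)$. The norm $V(X)=\zeta+\beta p$ then satisfies
\[
\dot V\le-\frac\gamma2\,\zeta-\Big(\kappa s_rc-\mu-\frac\mu\beta\Big)\beta p
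\le-\frac\gamma2\,V
\]
for all $\kappa\ge\kappa_0:=\max\{1,\ (\mu+\mu/\beta+\gamma/2)/(s_rc)\}$.

(2) There is $Q>0$ with $Q\bH_k+\bH_k^TQ\ge2\delta Q$ for all $k$. In the
symmetric case take $Q=I_N$. In the constant case take a Lyapunov matrix for the
Hurwitz matrix $\delta I_N-\bH$. Define a norm by $V(X)^2=\tr(X^TQX)$. For
$\kappa\ge1$, \eqref{normal} gives
\begin{align*}
\frac{d}{dt}V^2
&=\tr\big(X^TQX(G+G^T)\big)-\kappa\sum_{l=1}^r s_l\,y_l^T(Q\bH_k+\bH_k^TQ)y_l\\
&\le\tr\big(X^TQX(G+G^T-2\delta S)\big)\le-2\gamma V^2 .\qedhere
\end{align*}
\end{proof}

\begin{remark}
The inequality in \cite{nwx} is
\begin{equation}\label{original}
PA+A^TP-2\bar\delta PBB^TP+I_n<0,
\end{equation}
which implies \eqref{riccati}. As observed there, if $P$ solves \eqref{original},
so does $\kappa P$ for $\kappa\ge1$. Thus part (1) proves
\cite[Theorem 3.5]{nwx}, for all its agents and graphs, when ``a solution'' is
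read as a suitably chosen solution. Part (2) proves it for every solution when
the follower graphs are undirected, and when the switching is periodic with the
intervals as periods. The claim for every solution and all directed graphs is
refuted in Section 5.
\end{remark}

\begin{remark}
The constants are chosen in the order $\bar\delta$, $P$, $\kappa$, $T^*$. We make
no claim that the resulting $\kappa_0$ and $T^*$ are sharp.
\end{remark}

\section{Observer-Based Leader-Following Consensus}

Suppose now that agent $i$ measures only the relative output $Cz_i$, and can
exchange observer states with its neighbors.

\begin{assumption}\label{det}
$(A,B)$ is stabilizable and $(A,C)$ is detectable.
\end{assumption}

We use the observer structure of \cite{nwx}. With $\hat\varepsilon_0:=0$, let
\begin{equation}\label{observer}
\dot{\hat\varepsilon}_i=A\hat\varepsilon_i+Bu_i
+K_oC\Big(\sum_{j=0}^Na_{ij}(t)(\hat\varepsilon_j-\hat\varepsilon_i)-z_i\Big),
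\qquad u_i=F\hat\varepsilon_i .
\end{equation}
In terms of $e=\hat\varepsilon-\varepsilon$, the closed loop is
\begin{equation}\label{cascade}
\dot e=[I_N\otimes A-\cH(t)\otimes K_oC]\,e,\qquad
\dot\varepsilon_i=(A+BF)\varepsilon_i+BFe_i .
\end{equation}
Assumption \ref{det} guarantees that the matrices $F$ and $P$ below exist.

\begin{theorem}\label{obs}
Let $A+BF$ be Hurwitz, let $\bar\delta>0$, and let $P>0$ satisfy
\[
AP+PA^T-2\bar\delta PC^TCP<0 .
\]
Then statements {\rm(1)} and {\rm(2)} of Theorem \ref{main}, with their conditions
on $\kappa$, $T$ and the graphs, hold for the protocol \eqref{observer} with
$K_o=\kappa PC^T$. Here $\kappa_0$ depends only on $A,C,P,N,\bar\delta$.
\end{theorem}

\begin{proof}
Put $\tilde B=PC^T$ and $\tilde P=P^{-1}$. Multiplying the inequality by $P^{-1}$
on both sides gives \eqref{riccati} for $(A,\tilde B,\tilde P)$. Moreover
$K_oC=\kappa\tilde B\tilde B^T\tilde P$. So Theorem \ref{main} applies to the
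first equation of \eqref{cascade}, and $e$ decays exponentially. Since $A+BF$ is
Hurwitz, variation of constants in the second equation shows that
$\varepsilon$ does too.
\end{proof}

\section{Counterexamples}

Both examples have two followers, satisfy the hypotheses of
\cite[Theorem 3.5]{nwx}, and use its gain $K=B^TP$. They are not needed for the
proofs above.

\begin{example}[The original gain can fail]
Let $A=4$, $B=1$ and $P=5$. Cycle through the four connected graphs with structure
matrices
\[
\cH^1=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\quad
\cH^2=\begin{pmatrix}1&0\\-1&2\end{pmatrix},\quad
\cH^3=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad
\cH^4=\begin{pmatrix}2&-1\\0&1\end{pmatrix},
\]
holding each for time $T/2$, and let $t_k=kT$. Every convex combination of
$\cH^1,\cH^2$, or of $\cH^3,\cH^4$, is triangular with least eigenvalue $1$. So
$\bar\delta=1$, even when one minimizes over the dwell fractions as in
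\cite{nwx}. Inequality \eqref{original} holds, since $40-50+1<0$.

Let $\mathbf1=(1,1)^T$. The mean of the four matrices maps $\mathbf1$ to
$\frac34\mathbf1$. Hence the transition matrix $\Phi$ of
$\dot\varepsilon=(4I-5\cH(t))\varepsilon$ over one period $2T$ satisfies
\[
\Phi\mathbf1=\mathbf1+2T\Big(4-\frac{15}4\Big)\mathbf1+O(T^2)
\ge\Big(1+\frac T4\Big)\mathbf1
\]
entrywise, for all small $T$. The entries of $\Phi$ are nonnegative, because the
off-diagonal entries of $4I-5\cH(t)$ are. So the error starting at $\mathbf1$ is
unbounded for every sufficiently small $T$. Each averaged matrix $4I-5\bH_k$ is
Hurwitz, so the example also refutes the averaging statement
\cite[Lemma 2.4]{nwx}.
\end{example}

It is suggested in \cite{nwx} that \eqref{original} be solved with a smaller
parameter in place of $\bar\delta$. The next example shows that no choice of this
parameter makes every solution $P$ work. It builds on Tuna's observation
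\cite{tuna} that a time-varying graph combined with time-varying semidefinite
coupling can produce unbounded solutions.

\begin{example}[Decreasing $\bar\delta$ is not enough]
Let $\eta=1/200$. For a number $g>0$ to be chosen, put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=J-\eta I,\qquad
B=\begin{pmatrix}\sqrt{\eta g}\\0\end{pmatrix},\qquad P=\eta^{-1}I .
\]
Since $PA+A^TP+I=-I$, inequality \eqref{original} holds for \emph{every}
$\bar\delta>0$. The variables $w_i=e^{-At}\varepsilon_i$, with $w_0=0$, satisfy
\begin{equation}\label{rotating}
\dot w_i=g\,\Pi(t)\sum_{j=0}^2a_{ij}(t)(w_j-w_i),
\end{equation}
where $\Pi(t)$ is the orthogonal projection onto the line through
$(\cos t,\sin t)^T$.

Activate the single edge $j\to i$ during $[t,t+d)$, where $d=g^{-1/2}$. Then only
$w_i$ moves, and $w_i-w_j$ is multiplied by
$e^{-J(t+d)}e^{d(J-g\Pi(0))}e^{Jt}$. Both $J-g\Pi(0)$ and $-g\Pi(0)$ generate
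flows that do not increase the Euclidean norm. By variation of constants, the
middle factor is therefore within $d$ of $e^{-dg\Pi(0)}$. So as $g\to\infty$, the
effect of this pulse tends to
\[
w_i\mapsto w_i+\Pi(t)(w_j-w_i).
\]
Schedule the following five pulses, with no edges at other times, and repeat with
period $4\pi$. The table lists the limiting states after each pulse, starting
from $w_1=w_2=(4,0)$.
\[
\begin{array}{c|ccccc}
t&\pi/4&\pi&5\pi/4&3\pi/2&2\pi\\
\text{edge}&0\to1&2\to1&2\to1&2\to1&1\to2\\ \hline
w_1&(2,-2)&(4,-2)&(5,-1)&(5,0)&(5,0)\\
w_2&(4,0)&(4,0)&(4,0)&(4,0)&(5,0)
\end{array}
\]
The limit of the transition matrix of \eqref{rotating} over $[0,4\pi]$ thus has
eigenvalue $5/4$. Fix $g$ so large that the pulses are disjoint and this
transition matrix has spectral radius greater than $1.2$.

It remains to make the graphs jointly connected over short intervals. Let
$T=4\pi/\ell$ with $\ell$ a positive integer, let $t_k=kT$, and let
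$0<\theta<1/2$. On the first fraction $\theta$ of $[t_k,t_{k+1})$, use the edges
$0\to1$ and $0\to2$. On the remainder, use the graph originally scheduled at time
$t_k$. The graphs are now jointly connected across each interval, with dwell time
$\theta T$.

The original schedule has ten switches per period, so it has been altered on a
set of measure at most $4\pi\theta+10T$ per period. As $g$ is fixed, Gronwall's
inequality shows that the transition matrix changes by $O(\theta+T)$. For a fixed
small $\theta$ and all large $\ell$, its spectral radius still exceeds $1.1$.
Finally $e^{4\pi A}=e^{-4\pi\eta}I$, so the period map of \eqref{error} has
spectral radius greater than $1.1\,e^{-\pi/50}>1$. Consensus fails for
arbitrarily small $T$.
\end{example}

\section{Conclusions}

Stabilizable LTI agents follow their leader over switching directed graphs when
the interval averages are uniformly connected in the sense of Assumption
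\ref{conn}, the Riccati gain is scaled up sufficiently, and the intervals are
short enough for that gain. The proof needs only one explicit norm and a Taylor
estimate, and it also yields the observer-based design for detectable agents. The
scaling is unnecessary for symmetric or constant averages, but it cannot be
omitted in general.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{graph}]
Inequalities between vectors and absolute values of vectors are taken entrywise.

(1) Let $v$ be the indicator vector of a set $U$ attaining $\cut(\cH)$, and put
$M=\cut(\cH)I-\cH$. For $i\in U$ we have
$(\cH v)_i=\sum_{j\notin U}a_{ij}\le\cut(\cH)$, and for $i\notin U$ we have
$(\cH v)_i\le0$. Thus $Mv\ge0$. The off-diagonal entries of $M$ are nonnegative,
so all entries of $e^{tM}$ are nonnegative for $t\ge0$. Hence
$\frac d{dt}e^{tM}v=e^{tM}Mv\ge0$, and $e^{tM}v\ge v$. So $M$ is not Hurwitz,
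which is the claim.

(2) Put
\[
q=1+\frac{N^2}\theta,\qquad b_r=1-q^{\,r-N-1}\quad(1\le r\le N+1),
\]
so that $1>b_1>\dots>b_N>b_{N+1}=0$. Define
\[
\nu(y)=\max_{\emptyset\ne U\subseteq\{1,\dots,N\}}
\frac{\sum_{i\in U}|y_i|}{b_1+\dots+b_{|U|}} .
\]
We must show that $D\nu(y;-\cH y)\le-q^{-N}$ when $\nu(y)=1$. For small $h>0$ the
matrix $I-h\cH$ has nonnegative entries, so
$\nu((I-h\cH)y)\le\nu((I-h\cH)|y|)$. We may therefore assume $y\ge0$. Then
$\nu(y-h\cH y)$ is, for small $h\ge0$, a maximum of finitely many affine
functions of $h$. So for some set $U$ attaining $\nu(y)$, with $r=|U|$,
\begin{equation}\label{derivative}
D\nu(y;-\cH y)=\frac1{b_1+\dots+b_r}\sum_{i\in U}\sum_{j=0}^Na_{ij}(y_j-y_i).
\end{equation}
Here $\sum_{i\in U}y_i=b_1+\dots+b_r$. Applying $\nu(y)\le1$ to the sets
$U\setminus\{i\}$, $\{i\}$ and $U\cup\{j\}$ gives
\[
b_r\le y_i\le1\quad(i\in U),\qquad y_j\le b_{r+1}\quad(j\notin U).
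\]
The last inequality also holds for $y_0=0$. Each of the $r(r-1)$ ordered pairs
inside $U$ thus contributes at most $1-b_r$ to the double sum in
\eqref{derivative}. The pairs with $j\notin U$ have total weight at least
$\theta$, and satisfy $y_j-y_i\le-(b_r-b_{r+1})$. Since $\theta(q-1)=N^2$, the
double sum is at most
\[
r(r-1)(1-b_r)-\theta(b_r-b_{r+1})
=q^{\,r-N-1}\big(r(r-1)-N^2\big)\le-Nq^{-N}.
\]
As $b_1+\dots+b_r\le N$, the claim follows.
\end{proof}

\end{document}
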